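# Online Assortment Optimization with High-Dimensional Data in Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

Recommendation platforms describe user–product pairs by billions of features. Few of them are nonzero at a time, and few affect choices. A random projection of such data leaves a bias that does not vanish, and the usual remedy returns to the full feature space. We show that both can be avoided. Suppose each feature vector has at most $k$ nonzero entries and utilities depend on $s$ unknown features out of $d$. For the multinomial logit model with $N$ candidate products and capacity $K$, we give an algorithm with regret $\tilde O(\Gamma^2\sqrt{NKT})$ that stores $\tilde O(\Gamma^3NK)$ bits, where $\Gamma=\binom{s+k}{k}$. Its memory and its time per user are polylogarithmic in both $d$ and the horizon $T$. The guarantee holds for every sequence of contexts, needs no compatibility or minimum-signal condition, and allows interactions among the significant features. Three lower bounds delimit it. If feature vectors are only bounded in $\ell_1$, then $B$ bits of memory force regret $\Omega(T^{2/3}B^{-1/3})$. With interactions, a polynomial dependence on $\Gamma$ is necessary. Finally, no forecaster with polylogarithmic memory has cumulative squared error much below $\sqrt T$, even when $s=k=1$. Optimal decisions therefore need exponentially less memory than optimal estimates.

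*Key words:* online assortment optimization, high-dimensional data, sparse features, bounded memory, multinomial logit model.

## 1. Introduction

A platform that recommends assortments must learn what users want while it serves them. Wang, Wei and Yao (2019) describe a marketplace where this learning involves more than two billion features and each page is due within half a second. At that scale a policy has to be small as well as statistically efficient.

Their proposal keeps a few features selected by the Lasso and compresses the rest by a random projection. Projection alone loses information permanently, and the Lasso is there to stop that loss. The Lasso step, however, works on stored samples in all $d$ coordinates. The guarantee also requires independent samples and a compatibility condition, and its rate is $T^{2/3}$ until the smallest coefficient becomes detectable. The question behind their design thus remains open: *can a policy stay low-dimensional throughout and still attain $\sqrt T$ regret?*

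We answer yes when feature vectors are sparse. This is the usual form of such data, because attributes like brand, color and location are encoded by indicators. For indicator features, the $\ell_1$ bound assumed by Wang et al. is exactly a bound on the number of nonzero entries.

Our algorithm, Scout-MNL, has regret $\tilde O(\Gamma^2\sqrt{NKT})$ and stores $\tilde O(\Gamma^3NK)$ bits (Theorem 1). The contexts may be arbitrarily correlated and may change over time. Significant features may be arbitrarily rare or weak, and there is no initial $T^{2/3}$ phase. To our knowledge, no earlier policy attains $\sqrt T\,\mathrm{polylog}(dT)$ regret in this setting with polylogarithmic memory, even when $s$, $k$ and $N$ are constants.

The result cannot come from estimating the model well. With so little memory, every forecaster has cumulative squared error of order at least $\sqrt T$, up to logarithms (Theorem 4). The standard reduction from bandits to regression then guarantees only $T^{3/4}$.

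We use instead the fact that regret is linear in the forecast error. Consider a feature that is present in a fraction $q$ of the rounds and causes an error $a$. It matters only if $aq\ge T^{-1/2}$. A feature copied from a random product is this one with probability about $q$, and testing it takes about $1/(a^2q)$ rounds. Trying candidates one at a time therefore finds it in about $(aq)^{-2}\le T$ rounds.

Three difficulties separate this calculation from a theorem. Significant features can mask one another, tests require costly assortments, and irrelevant features can pass tests and fill the memory. Section 4 resolves them.

Section 5 shows that sparsity of the feature vectors is essential. Under the $\ell_1$ bound alone, polylogarithmic memory forces regret $T^{2/3}$ up to logarithms, even with one large coefficient (Theorem 2).

The factor $\Gamma$ is polynomial when either $s$ or $k$ is fixed, but it is exponential in $\min\{s,k\}$. We prove this necessary when significant features may interact (Theorem 3). We have not determined whether it is necessary for purely linear utilities.

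## 2. Related Literature

Assortment learning under the multinomial logit (MNL) model is well understood without features (Agrawal et al. 2019) and in low dimension (Chen et al. 2020, Lee and Oh 2024). Zhang and Luo (2024) treat general utility classes through regression oracles, following Foster and Rakhlin (2020). That approach gives $\sqrt T$ regret for sparse utilities when memory is unrestricted.

Lasso-based policies (Wang et al. 2019, Bastani and Bayati 2020, Hao et al. 2020) rely on restricted eigenvalue or compatibility constants. These are poorly suited to sparse features. If $x\in[-1,1]^d$ has $k$ nonzero entries, some coordinate has second moment at most $k/d$, so a constant that is uniform over supports shrinks with $d$. Recent online sparse regression avoids storing samples, but still keeps order $d^2$ numbers (Yang and Sun 2026).

Feature hashing and sketching (Weinberger et al. 2009, Yu et al. 2017, Tai et al. 2018) use less than $d$ memory, but incur an approximation error that decays only polynomially in the sketch size. Matrix sketches for bandits (Kuzborskij et al. 2019, He et al. 2026) keep at least $d$ numbers. Steinhardt and Duchi (2015) show that, for dense features, sparse regression with $B$ bits needs a sample size proportional to $d/B$. Sparse examples over a huge feature set go back to the noiseless model of Blum (1992). Random admission of features is used in practice by McMahan et al. (2013).

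The closest work concerns learning from $n$ experts with $B$ bits, where the optimal regret is $\sqrt{nT/B}$ up to logarithms (Srinivas et al. 2022, Peng and Zhang 2023, Peng and Rubinstein 2023). In our problem $n$ is at least of order $d^s$. Peng and Rubinstein ask whether structured classes permit better tradeoffs, and Theorem 1 exhibits one. From this literature we borrow the idea of sampling candidates at several time scales and keeping those that beat the current predictor.

We also use random separation (Cai et al. 2006), online Newton updates (Hazan et al. 2007, Zhang et al. 2016), specialist weights (Freund et al. 1997) and inverse gap weighting (Abe and Long 1999). The new elements are the gap-weighted error of Section 4.2 and the admission rule of Section 4.3, which ties both discovery and memory use to that error. Our lower bounds adapt ideas of Dagan and Shamir (2018) and Alon et al. (1999).

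## 3. Problem Statement and Preliminaries

In each round $t=1,\dots,T$, with $T\ge3$, a user arrives with between one and $N$ candidate products. Product $i$ has a feature vector $x_{t,i}\in[-1,1]^d$ and a known reward $r_{t,i}\in[0,1]$. This sequence is arbitrary but fixed in advance. Random sequences drawn independently of the policy are covered by conditioning.

The decision-maker offers a set $A_t$ of at most $K\le N$ products. Writing $u_{t,i}=u(x_{t,i})$ for the unknown utility, the user chooses $i\in A_t$ with probability $e^{u_{t,i}}/(1+\sum_{j\in A_t}e^{u_{t,j}})$, and otherwise buys nothing. Let $R_t(A)$ be the expected reward of $A$. Then
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{|A|\le K}R_t(A)-R_t(A_t)\Big].$$

**Assumption A.1 (Sparse feature vectors).** Every $x_{t,i}$ has at most $k$ nonzero entries, and is given as a list of them.

**Assumption A.2 (Few significant features).** All utilities satisfy $|u_{t,i}|\le b$. There is an unknown set $S^*\subseteq[d]$ with $|S^*|\le s$, and for each $\omega\subseteq S^*$ there is an unknown $\theta_\omega\in[-b,b]^{1+|\omega|}$, such that
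$$u(x)=\theta_\omega^\top(1,x_\omega)\qquad\text{whenever }\operatorname{supp}(x)\cap S^*=\omega .$$

Assumption A.2 includes bounded linear utilities $x^\top\beta^*$ with $s$-sparse $\beta^*$. For binary features, it includes every bounded function of $s$ coordinates.

A *$B$-bit policy* carries a state in $\{0,1\}^B$ between rounds, where $B\ge1$. Our lower bounds allow it unlimited computation within a round, a clock, and a free random seed.

The parameters $T$, $N$, $b\ge1$ and $1\le s,k\le d$ are known. We write
$$\sigma(v)=\frac1{1+e^{-v}},\qquad \mu(x)=\sigma(u(x)),\qquad \kappa=\sigma'(b),\qquad p_0=\frac1{1+Ke^b}.$$
The notation $\tilde O$ hides constants depending on $b$ and a fixed polynomial in $s$, $k$ and $\log(dNT)$. All proofs are in the Electronic Companion.

## 4. The Scout-MNL Algorithm

Section 4.1 covers the feature space by cells, some of which carry a correct low-dimensional model. Section 4.2 selects assortments using a small pool of cells. Section 4.3 explains how cells enter the pool, and Section 4.4 states the guarantee.

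### 4.1. Random Separation and Local Estimation

Fix a prime $q\in[4d,8d]$ and let $M=\lceil2(s+k+1)^2\Gamma\ln(2dT)\rceil$. Draw $M$ independent uniform polynomials $P$ of degree less than $s+k$ over $\mathbb F_q=\{0,\dots,q-1\}$. Each defines an *exclusion set*
$$E=\{j\in[d]:P(j)<\lceil qs/(s+k)\rceil\}.$$

A *cell* is a pair $g=(E,\omega)$ with $\omega\subseteq[d]$ and $|\omega|\le s$. We write $x\in g$ if $\omega\subseteq\operatorname{supp}(x)$ and $E\cap\operatorname{supp}(x)=\emptyset$. The cells $(E,S^*\setminus E)$ are called *pure*. There are at most $M$ of them, and the algorithm does not know which they are.

**LEMMA 1.** *Every $k$-sparse vector lies in at most $G:=M\Gamma$ cells. On a pure cell $(E,\omega)$ we have $u(x)=\theta_\omega^\top(1,x_\omega)$. With probability at least $1-1/T$, every $k$-sparse vector lies in a pure cell.*

Masking cannot occur inside a pure cell, because all other significant features are absent. We condition on the event of Lemma 1 until the proof of Theorem 1.

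A *local learner* for the cell $(E,\omega)$ uses the vector $z=(1,x_\omega)$. Let $\varphi$ equal $\sigma$ on $[-b,b]$, continued linearly with slope $\kappa$ outside. Set
$$\eta=2/\kappa,\qquad \rho^2=\eta^2(s+1)^2\big(b^2+2\ln(2T)\big).$$
The learner starts from $w=0$ and $V=\eta^2(s+1)I$. On an example $(x,y)$ with $y\in\{0,1\}$, it updates in this order:
$$V\leftarrow V+zz^\top,\qquad w\leftarrow w+\eta V^{-1}z\,\big(y-\varphi(z^\top w)\big).$$
Its *forecast* $f(x)$ is $\sigma$ applied to $z^\top w$ clipped to $[-b,b]$. Its *width* is $\mathrm{wd}(x)=\rho\sqrt{z^\top V^{-1}z}$.

**LEMMA 2.** *Give a local learner at most $T$ adaptively chosen examples from its cell.*

1. *For any $\epsilon>0$, at most $2\rho^2(s+1)\ln(2T)/\epsilon^2$ examples have width above $\epsilon$ on arrival.*
2. *Suppose the cell is pure and each label is conditionally Bernoulli with mean $\mu(x)$. With probability at least $1-T^{-2}$, we have $|f(x)-\mu(x)|\le\mathrm{wd}(x)$ at all times for all products in the cell, and the errors $(f(x)-\mu(x))^2$ on the arriving examples sum to at most $\rho^2$.*

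### 4.2. Assortment Selection

The algorithm keeps a *pool* $\mathcal P$ of cells. Each cell $g$ enters with a fresh local learner $f_g$ and a weight $W_g=1$. The forecast $\hat\mu_{t,i}$ is the $W$-weighted average of $f_g(x_{t,i})$ over the pool cells containing $x_{t,i}$. It is $1/2$ if there are none.

Let $\hat R_t$ be the expected reward under the utilities $\sigma^{-1}(\hat\mu_{t,i})$. Let $A_t^{(i)}$ maximize $\hat R_t$ among feasible assortments containing $i$. It can be found by linear programming (Davis et al. 2013). Define the gap, the error and the *gap-weighted error* by
$$\Delta_{t,i}=\max_{|A|\le K}\hat R_t(A)-\hat R_t(A_t^{(i)}),\qquad e_{t,i}=|\hat\mu_{t,i}-\mu(x_{t,i})|,\qquad \Phi_t=\max_i\frac{e_{t,i}^2}{e_{t,i}+\Delta_{t,i}},$$
with $0/0=0$. Some product $i_t^0$ has gap zero.

**LEMMA 3.** *Offering $A_t^{(i)}$ incurs regret at most $2\Delta_{t,i}+4\Phi_t/\kappa^2$.*

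To *probe* product $i$ is to offer $A_t^{(i)}$. The probe *succeeds* if the user chooses $i$ or nothing, which has probability at least $p_0$. Given success, the label $y=\mathbf 1\{i\text{ is chosen}\}$ is Bernoulli with mean $\mu(x_{t,i})$.

Each round is independently assigned an *owner*. With probability $1/2$ the owner is the pool. Otherwise it is one of the $J$ scouts of Section 4.3, chosen uniformly.

Let $\gamma=\sqrt{NT/K}$. The pool probes each $i\ne i_t^0$ with probability $1/(N+\gamma\Delta_{t,i})$, and probes $i_t^0$ otherwise. After a successful pool probe of $i$, every pool cell containing $x_{t,i}$ sets
$$W_g\leftarrow W_g\exp\Big(\tfrac12(\hat\mu_{t,i}-y)^2-\tfrac12(f_g(x_{t,i})-y)^2\Big)\tag{1}$$
and then updates its learner.

Fix a product attaining $\Phi_t$. Round $t$ is *covered* if this product lies in a pure cell that is already in the pool.

**LEMMA 4.** $\ \mathbb E\sum_{t\text{ covered}}\Phi_t=\tilde O(M\sqrt{NKT})$.

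### 4.3. Feature Discovery

There is one scout for each pair $(a,h)$ of powers of two with $T^{-1/2}\le a\le h\le1$, so $J=O(\log^2T)$. Scout $(a,h)$ looks for errors of size about $a$ among products with gap at most $h$. Set
$$\nu=2^{12}\rho^2(s+1)\ln(2T),\qquad \bar K=\lceil4/p_0\rceil,\qquad H=\sqrt{KT/(NG)},$$
and, for this scout,
$$\alpha=a^2/h,\qquad n=\lceil\nu/a^2\rceil,\qquad \tau=\lceil H/\alpha\rceil.$$
We may assume $H\ge1$. Otherwise $T\le\sqrt{GNT}$, and any policy meets the regret bound of Theorem 1.

A cell is *present* in a round if it contains a candidate product. At most $NG$ cells are present. The scout divides time into windows of $\tau$ rounds and runs at most one test per window.

1. **Start.** Draw one of the $\tau$ rounds and an index $j\in[NG]$ uniformly. In that round, start testing the $j$th distinct present cell $g$, if there is one. The test has its own fresh local learner $f$ and a score $Z=0$.
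2. **Probe.** In each round it owns, the scout probes a product $i$ with $x_{t,i}\in g$ and $\Delta_{t,i}\le h$ that is *wide* or *disputed*. Wide means $\mathrm{wd}(x_{t,i})>a/8$. Disputed means $|f(x_{t,i})-\hat\mu_{t,i}|\ge a/4$. If there is no such product, or no running test, it offers $A_t^{(i_t^0)}$ and ignores the outcome.
3. **Score.** After a successful probe of a product that is not wide, add $\operatorname{sign}(f(x_{t,i})-\hat\mu_{t,i})\,(y-\hat\mu_{t,i})$ to $Z$. After every successful probe, update the test's learner.
4. **Admit.** The test ends at its $n$th successful probe, and *passes* if $Z\ge na/32$. Let $\ell$ count the rounds, from the start of the test to its end, in which $g$ was present. A passing cell is admitted with probability $\min\{1,\bar Kn/\ell\}$.

At the end of the window, an admitted cell joins the pool unless it is already there. An unfinished test is dropped.

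The last step is what controls memory. A common cell is tested often, and it may pass because of errors on a tiny part of it. The factor $1/\ell$ cancels this advantage.

**LEMMA 5.** $\ \mathbb E\sum_{t\text{ not covered}}\Phi_t=\tilde O(M\sqrt{GNKT})$.

**LEMMA 6.** *The final pool satisfies*
$$\mathbb E|\mathcal P|\le J+\frac{2^{13}\bar KJ(1+\ln T)}{H}\;\mathbb E\sum_t\Phi_t .$$

Lemma 5 says that error cannot accumulate without a pure cell being admitted. Lemma 6 says that cells cannot be admitted without error accumulating. Lemmas 4 and 5 hold however many impure cells the pool contains, so the argument is not circular.

### 4.4. Scout-MNL Algorithm

Let $\bar P=\tilde O(MGNK)$ be the explicit bound on $\mathbb E|\mathcal P|$ given by Lemma 6 and inequalities (EC.2) and (EC.5).

> **Algorithm: Scout-MNL**
>
> Draw the exclusion sets and start with an empty pool. For each user:
>
> 1. Compute the forecasts, the assortments $A_t^{(i)}$ and the gaps.
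> 2. Start any scheduled tests, and advance the counters $\ell$.
> 3. Draw the owner, which offers an assortment and updates its own state.
> 4. Add to the pool the cells admitted in windows that end now.
> 5. If $|\mathcal P|>2\bar P$, erase the pool and the scouts, and restart with the same parameters.

Lemmas 4–6 describe the algorithm without step 5, on any sequence of at most $T$ users.

**THEOREM 1.** *Under Assumptions A.1 and A.2, for every sequence of feature vectors and rewards, Scout-MNL satisfies*
$$\mathrm{Regret}(T)=\tilde O\big(\Gamma^2\sqrt{NKT}\big),\qquad \Gamma=\binom{s+k}{k}.$$
*It never stores more than $\tilde O(\Gamma^3NK)$ bits, and its time per user is polynomial in $\Gamma$, $N$ and $\log(dT)$.*

The rate $\sqrt{NT}$ cannot be improved even with unlimited memory. For $d,T\ge N$, the case $s=k=K=1$ contains the hard $N$-armed bandit instances of Auer et al. (2002).

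The proof uses the cells only through Lemma 1. It gives regret $\tilde O(M\sqrt{GNKT})$ and memory $\tilde O(MGNK)$, so further structure helps directly. For example, suppose the features encode $k$ known categorical fields, and $S^*$ lies in $r$ unknown fields. Building cells separately for each set of $r$ fields replaces the powers of $\Gamma$ by $(s+k)^{O(r)}$.

## 5. Lower Bounds

Below, $c>0$ is an absolute constant. The first two bounds use one family of instances, with $N=2$, $K=1$ and unit rewards.

Let $\xi_1,\xi_2,\dots$ be i.i.d. with finite range. Let $\chi_1,\dots,\chi_Q$ be $\pm1$-valued functions that are orthonormal under their law. The features in round $t$ are a function of $\xi_t$. In instance $(j,\pm)$, product 1 is bought with probability $(1\pm\epsilon\chi_j(\xi_t))/2$ when offered. Product 2 is bought with probability $1/2$.

**LEMMA 7.** *Suppose $Q\ge100B$, $\epsilon\le1/Q$ and $T\epsilon^2\le10^{-4}Q/B$. Then every $B$-bit policy has regret at least $T\epsilon/8$ on some instance $(j,\pm)$.*

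Dagan and Shamir (2018) prove a similar tradeoff for identifying $j$. For general orthogonal families they need $\epsilon$ below roughly $Q^{-3}$, so we give a direct proof.

### 5.1. Dense Feature Vectors

**THEOREM 2.** *Let $B\le\sqrt T$ and $d\ge101(TB)^{1/3}$. Every $B$-bit policy has regret at least $cT^{2/3}B^{-1/3}$ on some instance with i.i.d. features satisfying $\|x\|_1\le1$ and a linear utility whose only nonzero coefficient has magnitude in $[2/3,1]$.*

Under the $\ell_1$ bound alone, then, no combination of selection and projection attains $\sqrt T$ regret with much less than $\sqrt T$ memory.

### 5.2. The Dependence on $s$ and $k$

**THEOREM 3.** *Let $d\ge s+k$ and $T\ge\Gamma^3$. For every $B$-bit policy, some instance with binary features satisfying A.1 and A.2 has*
$$B\cdot\mathrm{Regret}(T)^2\ge c\,T\sqrt{\Gamma/(k+1)}.$$

The dependence on $\Gamma$ in Theorem 1 is therefore right up to the constant in the exponent.

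### 5.3. Estimation Needs More Memory

Take $s=k=N=K=1$, and always offer the single product. A *forecaster* outputs $\hat\mu_t$ before seeing the choice. Let $\mathrm{Err}$ be its largest value of $\mathbb E\sum_t(\hat\mu_t-\mu(x_t))^2$. The maximum is over sequences of coordinate vectors $x_t$, and over linear utilities whose coefficient vector is zero or a signed coordinate vector.

**THEOREM 4.** *If $d\ge T$, every $B$-bit forecaster has $\mathrm{Err}\ge c\sqrt{T/(B+\log T)}$.*

With unlimited memory, exponential weights give $\mathrm{Err}=O(\log d)$. For $d=T$, matching that rate takes nearly $T$ bits, whereas near-optimal regret takes polylogarithmically many.

## 6. Conclusion

When feature vectors are sparse, an assortment policy can remain low-dimensional throughout and still attain $\sqrt T$ regret, with no condition on the design. For dense feature vectors this is impossible.

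The main open question is whether linear utilities admit bounds polynomial in $s$ and $k$ jointly. Lemma 7 indicates why this may be hard. Suppose a $Q\times Q$ Hadamard matrix equals $XY$, where $X$ has $k$-sparse rows, $Y$ has $s$-sparse columns, and all entries are at most $Q^{O(1)}$ in magnitude. After rescaling, the rows of $X$ and the columns of $Y$ give linear instances of Lemma 7, for some $T=Q^{O(1)}$. A jointly polynomial guarantee would thus force $s+k\ge Q^{\Omega(1)}$ for every Hadamard matrix. This is a lower bound for depth-two linear circuits, of a kind reported only recently, and conditionally, for the Walsh–Hadamard matrix (Ye 2026).

# Electronic Companion

## EC.1. Proof of Lemma 1

A $k$-sparse support has at most $\sum_{j\le s}\binom kj\le\sum_j\binom kj\binom sj=\Gamma$ subsets of size at most $s$. This gives the first claim. If $x\in(E,S^*\setminus E)$, then $\operatorname{supp}(x)\cap S^*=S^*\setminus E$, which gives the second.

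For the third, fix disjoint sets $S',F\subseteq[d]$ with $|S'|\le s$ and $|F|\le k$. The events $j\in E$ are $(s+k)$-wise independent, with a common probability $p\in[\frac s{s+k},\frac s{s+k}+\frac1q]$. Since $q\ge2(s+k)$,
$$\mathbb P(S'\subseteq E,\ F\cap E=\emptyset)\ge p^s(1-p)^k\ge\frac12\Big(\frac s{s+k}\Big)^s\Big(\frac k{s+k}\Big)^k\ge\frac1{2(s+k+1)\Gamma}.$$
The last step holds because $s$ is a mode of the Binomial$(s+k,\frac s{s+k})$ law.

All $M$ sets therefore fail for this pair with probability at most $(2dT)^{-(s+k+1)}$. Take a union bound over the at most $(2d)^{s+k}$ pairs. Finally, apply the result to $F=\operatorname{supp}(x)$ and $S'=S^*\setminus F$. ∎

## EC.2. Proof of Lemma 2

Let $(w_m,V_m)$ be the state before example $m$, and put $v_m=z_m^\top V_{m+1}^{-1}z_m$. Since $\|z_m\|^2\le s+1$,
$$v_m\le z_m^\top V_m^{-1}z_m\le\min\{\eta^{-2},\,2v_m\}.$$
Also $\det V_m/\det V_{m+1}=1-v_m$, so $\sum_mv_m\le(s+1)\ln(2T)$. An example of width above $\epsilon$ has $v_m>\epsilon^2/(2\rho^2)$. This proves part 1.

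For part 2, let $\theta=\theta_\omega$ and define
$$D_m=(w_m-\theta)^\top V_m(w_m-\theta),\qquad \delta_m=z_m^\top(\theta-w_m),\qquad \zeta_m=y_m-\mu(x_m).$$
Let $\psi_m=y_m-\varphi(z_m^\top w_m)$. Expanding the update gives
$$D_{m+1}=D_m+\delta_m^2-2\eta\psi_m\delta_m+\eta^2\psi_m^2v_m .$$
We have $\mu(x_m)=\varphi(z_m^\top\theta)$ and $\kappa\le\varphi'\le1/4$. Hence $\psi_m\delta_m\ge\zeta_m\delta_m+\kappa\delta_m^2$ and $\psi_m^2\le2+\delta_m^2/8$. Using $\eta\kappa=2$ and $\eta^2v_m\le1$,
$$D_{m+1}\le D_m-2\delta_m^2-2\eta\zeta_m\delta_m+2\eta^2v_m.\tag{EC.1}$$

By Hoeffding's lemma, $\exp\sum_{j\le m}(-4\zeta_j\delta_j/\eta-2\delta_j^2/\eta^2)$ is a supermartingale. So with probability at least $1-T^{-2}$, for all $m$,
$$-2\eta\sum_{j\le m}\zeta_j\delta_j\le\sum_{j\le m}\delta_j^2+\eta^2\ln T.$$
On this event, summing (EC.1) yields
$$D_{m+1}+\sum_{j\le m}\delta_j^2\le\eta^2\big[(s+1)^2b^2+\ln T+2(s+1)\ln(2T)\big]\le\rho^2 .$$
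Both claims now follow from $|f(x)-\mu(x)|\le|z^\top(w-\theta)|$ and the Cauchy–Schwarz inequality. ∎

## EC.3. Proof of Lemma 3

Drop the index $t$. The derivative of $R(A)$ with respect to $u_i$ is the choice probability of $i$ times $r_i-R(A)$. The gradient thus has $\ell_1$ norm at most one. True and forecast utilities lie in $[-b,b]$, so
$$|R(A)-\hat R(A)|\le\max_{i\in A}e_i/\kappa .$$

If $e_i>\kappa\Delta_i$, then $\Phi\ge e_i/(1+1/\kappa)\ge\kappa e_i/2$. In every case, therefore, $e_i/\kappa\le\Delta_i+2\Phi/\kappa^2$.

Let $\hat R^*$ be the maximum of $\hat R$. For $i\in A$ we have $\Delta_i\le\hat R^*-\hat R(A)$. Hence
$$|R(A)-\hat R(A)|\le\hat R^*-\hat R(A)+2\Phi/\kappa^2 .$$
It follows that $R(A)\le\hat R^*+2\Phi/\kappa^2$ for every feasible $A$, and that $R(A^{(i)})\ge\hat R^*-2\Delta_i-2\Phi/\kappa^2$. Subtracting proves the lemma. ∎

## EC.4. Proof of Lemma 4

The map $f\mapsto e^{-(f-y)^2/2}$ is concave on $[0,1]$, so update (1) never increases the total weight. At most $JT$ cells are admitted, and so $W_g\le JT$ always.

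Fix a pure cell $g$. Summing over its updates in the pool gives
$$\sum\big[(\hat\mu-y)^2-(f_g-y)^2\big]\le2\ln(JT).$$
Each term has conditional mean $(\hat\mu-\mu)^2-(f_g-\mu)^2$. By Lemma 2, $\mathbb E\sum(f_g-\mu)^2\le\rho^2+1$.

Let $q_{t,i}$ be the pool's probing distribution. It satisfies $q_{t,i}\ge1/(N+\gamma\Delta_{t,i})$ for every $i$, including $i_t^0$. A successful pool probe of $i$ has probability at least $p_0q_{t,i}/2$. Writing $\mathcal P_t$ for the pool in round $t$, we obtain
$$\mathbb E\sum_t\mathbf 1\{g\in\mathcal P_t\}\sum_{i:\,x_{t,i}\in g}q_{t,i}e_{t,i}^2\le\frac2{p_0}\big(2\ln(JT)+\rho^2+1\big).$$

Considering the cases $e_{t,i}\le N/\gamma$ and $e_{t,i}>N/\gamma$ separately shows that
$$\frac{e_{t,i}^2}{e_{t,i}+\Delta_{t,i}}\le\frac N\gamma+\gamma q_{t,i}e_{t,i}^2 .$$
Summing over the at most $M$ pure cells,
$$\mathbb E\sum_{t\text{ covered}}\Phi_t\le\frac{NT}\gamma+\frac{2\gamma M}{p_0}\big(2\ln(JT)+\rho^2+1\big)=\tilde O(M\sqrt{NKT}).\tag{EC.2}$$
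∎

## EC.5. Proof of Lemma 5

**Conditioning.** Generate user choices from independent uniform variables, one for each pair of a round and a possible owner. Fix a scout $(a,h)$ and one of its windows. Let $\mathcal G$ be generated by all the randomness except this scout's starting draw, admission coin and choice variables for this window.

The scout does not affect the pool or any other scout before the window ends, and the contexts are fixed. Hence the owners, pools, forecasts, gaps and errors in the window are all $\mathcal G$-measurable. Given $\mathcal G$, each pair $(t,g)$ with $g$ present in round $t$ is the start of the test with probability exactly
$$\pi=1/(\tau NG).$$

Two facts hold given $\mathcal G$ and the start.

* **(F1)** The expected number of probes is at most $n/p_0$. Each succeeds with probability at least $p_0$, and at most $n$ succeed.
* **(F2)** Let $\bar Z$ be the final score with each label $y$ replaced by its mean. By the Azuma–Hoeffding inequality, $|Z-\bar Z|\le na/64$ except with probability $2e^{-na^2/2048}\le T^{-2}$.

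**One test.** Fix a pure cell $g$ and put $n'=\bar Kn$. Call a round *bad* if $g\notin\mathcal P_t$ and some product in $g$ has error above $a/2$ and gap at most $h$. Call it *marked* if it is bad and owned by our scout.

Consider a test of $g$ that starts before some $n'$ marked rounds of the window. We claim that, with probability at least $1/2$, it ends by the last of these rounds and passes.

Work on the events of Lemma 2(2) and (F2). A product with error above $a/2$ that is not wide has $|f-\hat\mu|\ge3a/8$, so it is disputed. The test therefore probes in every marked round until it ends. By (F1) and Markov's inequality, it makes $n'$ or more probes with probability at most $1/4$. Outside that event, it ends in time.

By Lemma 2(1), at most $n/2$ of its successful probes are wide. Each of the others is disputed and has $|f-\mu|\le a/8$, so it adds at least $a/8$ to $\bar Z$. Thus $Z\ge na/16-na/64\ge na/32$. The total failure probability is at most $1/4+2T^{-2}\le1/2$, which proves the claim.

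**One window.** Let $m$ be the number of marked rounds in the window, and put $L=\lfloor m/n'\rfloor$. From the rounds in which $g$ is present, form $L$ consecutive blocks that each contain $n'$ marked rounds. Let their sizes be $\ell_1,\dots,\ell_L\in[n',T]$.

A test of $g$ that starts in block $j<L$ passes with $\ell\le\ell_j+\ell_{j+1}$, with probability at least $1/2$. Therefore
$$\mathbb P(g\text{ is admitted}\mid\mathcal G)\ge\frac{\pi n'}2\sum_{j<L}\frac{\ell_j}{\ell_j+\ell_{j+1}} .$$

Let $\Lambda=\lceil\log_2T\rceil$. Block sizes cannot more than double $\Lambda$ times in a row. So among any $\Lambda$ consecutive terms of the sum, one is at least $1/3$. The sum is thus at least $\frac13\lfloor(L-1)/\Lambda\rfloor\ge\frac13\big(\frac m{n'\Lambda}-2\big)$. Rearranging,
$$m\le2n'\Lambda+\frac{6\Lambda}\pi\,\mathbb P(g\text{ is admitted}\mid\mathcal G).\tag{EC.3}$$

**All windows.** If $g$ is in the pool when a window opens, then $m=0$. The event that $g$ is absent when the window opens and is then admitted occurs for at most one of this scout's windows. Also, badness of a round is determined before its owner is drawn. Summing (EC.3) therefore gives
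$$\mathbb E\,\#\{\text{bad rounds}\}\le2J\Big[2n'\Lambda\Big(\frac T\tau+1\Big)+6\Lambda\tau NG\Big].\tag{EC.4}$$

Now take a round that is not covered, and let $e$ and $\Delta$ belong to the product attaining $\Phi_t$. If $e\le T^{-1/2}$, then $\Phi_t\le T^{-1/2}$. Otherwise, let $a$ be the power of two with $a/2<e\le a$, and let $h$ be the least power of two that is at least $\max\{a,\Delta\}$. Then $e+\Delta>h/2$, so $\Phi_t\le2\alpha$. By Lemma 1, the round is bad for scout $(a,h)$ and some pure cell.

Multiply (EC.4) by $2\alpha$ and sum over scouts and pure cells. Use the bounds
$$\alpha n'\le2\bar K\nu/h,\qquad 1/\tau\le h/H,\qquad 1/h\le\sqrt T,\qquad \alpha\tau\le2H.$$
The result is
$$\mathbb E\sum_{t\text{ not covered}}\Phi_t\le\sqrt T+48MJ^2\Lambda\Big[\bar K\nu\Big(\frac TH+\sqrt T\Big)+HNG\Big].\tag{EC.5}$$
Since $KT/H=HNG=\sqrt{GNKT}$ and $K\le N$, this is $\tilde O(M\sqrt{GNKT})$. ∎

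## EC.6. Proof of Lemma 6

Fix a scout and a window, and condition on $\mathcal G$ as in EC.5. Consider a test that starts at $(t,g)$, where $g$ need not be pure. Let $t=t_1<t_2<\cdots$ be the rounds of the window, from $t$ onward, in which $g$ is present.

Suppose the test ends at $t_\ell$, passes, and satisfies the event of (F2). Then the errors of its $n$ successful probes have sum $X\ge\bar Z\ge na/64$. These probes occur in distinct rounds and have gaps at most $h$. By the Cauchy–Schwarz inequality and $a\le h$,
$$\sum_{j\le\ell}\Phi_{t_j}\ge\sum_{\text{probes}}\frac{e^2}{e+h}\ge\frac{X^2}{X+nh}\ge2^{-13}n\alpha .$$
The admission probability is then at most
$$\frac{\bar Kn}\ell\le\frac{2^{13}\bar K}\alpha\sum_{j\ge1}\frac{\Phi_{t_j}}j .$$
The right side depends only on $\mathcal G$ and the start.

Now sum over starts, each of which has probability $\pi$. A given round can serve as $t_j$ for at most $NG$ cells. For each cell and each $j$, it does so for at most one start. Hence, given $\mathcal G$, the window produces an admission with probability at most
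$$T^{-2}+\pi\,\frac{2^{13}\bar K}\alpha\,NG(1+\ln T)\sum_{t\in\text{window}}\Phi_t .$$
Here $\pi NG/\alpha=1/(\alpha\tau)\le1/H$. Summing over windows and scouts proves the lemma. ∎

## EC.7. Proof of Theorem 1

**Regret without restarts.** A pool round has expected gap at most $N/\gamma$. These gaps total at most $\sqrt{NKT}$.

Scout $(a,h)$ starts at most $T/\tau$ tests in expectation. By (F1), the expected sum of its gaps is at most
$$\frac T\tau\cdot\frac n{p_0}\cdot h\le\frac{2\nu T}{p_0H}=\tilde O(\sqrt{GNKT}).$$
Lemmas 3–5 now bound the regret by some $\bar R=\tilde O(M\sqrt{GNKT})$. Lemma 6 gives $\mathbb E|\mathcal P|\le\bar P=\tilde O(MGNK)$.

**Restarts.** Given the past, each run faces a fixed sequence of at most $T$ users. Until it restarts, it coincides with the algorithm just analyzed. Per-round regret is nonnegative, so its expected regret is at most $\bar R$. By Markov's inequality, it restarts with probability at most $1/2$.

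The total regret is therefore at most $2\bar R+1$, where the last term covers failure of Lemma 1. Finally, $M=\tilde O(\Gamma)$ and $G=\tilde O(\Gamma^2)$.

**Memory and time.** The algorithm stores $M$ polynomials and $O(\bar P+J)$ cells. Each cell needs at most $s+1$ indices and $O(s^2)$ numbers.

The numbers $w$, $V$, $\ln W_g$ and $Z$ are polynomially bounded in $s$ and $T$. For $w$ this holds on every cell: the derivation of (EC.1) applies with $\theta=0$ and $\zeta_m=y_m-1/2$, and gives $w^\top Vw\le\eta^2T$.

Since also $V\succeq I$, rounding these numbers to $O(\log(dT))$ bits changes each one-step relation for $D_m$, $\ln\det V$, $\ln W_g$ and $Z$ by at most $1/T$. We round $\ln W_g$ and $Z$ downward. Each summed inequality then changes by $O(1)$, which affects only constants. The memory is thus $\tilde O(\Gamma^3NK)$ bits.

Each round evaluates the stored cells on at most $N$ products, lists at most $NG$ present cells, and solves at most $N$ linear programs of size $O(N)$. This gives the time bound. ∎

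## EC.8. Proof of Lemma 7

Let $y_t\in\{\pm1\}$ record whether user $t$ would buy product 1. Fix the policy's seed and the purchase decisions for product 2. The state is then a deterministic streaming function of the pairs $(\xi_t,y_t)$. Let $\mathbb P_0$ be the law under which the $y_t$ are fair signs, independent of everything else.

We show that at any fixed time, the total variation distance between the laws of the state under $\mathbb P_{j,\pm}$ and $\mathbb P_0$ is at most $1/4$ on average over $(j,\pm)$.

Divide the preceding rounds into blocks of length $n=\lceil B/(Q\epsilon^2)\rceil$, padding the last block with ignored data. Then $n\ge BQ$, and $v:=n\epsilon^2$ satisfies $v\le2B/Q\le1$.

**One block.** Let $U=n^{-1/2}\sum_ty_t\chi(\xi_t)\in\mathbb R^Q$, summed over the block. The likelihood ratio of the block is
$$L_{j,\pm}=\prod_t\big(1\pm\epsilon y_t\chi_j(\xi_t)\big)=1\pm\sqrt v\,U_j+\varrho_{j,\pm},$$
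where $\mathbb E_0\varrho_{j,\pm}^2=(1+\epsilon^2)^n-1-v\le v^2$.

Let $\|w\|_2=\sqrt B$. The summands of $w^\top U$ are independent and centered, have variance $B/n$, and are bounded by $\sqrt{BQ/n}\le1$. Thus $\mathbb E_0e^{w^\top U}\le e^B$. By Jensen's inequality, every event $\mathcal A$ of probability $p$ satisfies
$$\|\mathbb E_0[U\mid\mathcal A]\|_2\le\sqrt B+\ln(1/p)/\sqrt B .$$

Fix the state at the start of the block, and let $p$ be the probability of the realized state at its end. There are at most $2^B$ states, so $\mathbb P_0(\ln(1/p)>B\ln2+r)\le e^{-r}$ for all $r\ge0$. This gives $\mathbb E_0\ln^2(1/p)\le4B^2$, and hence
$$\mathbb E_0\big\|\mathbb E_0[U\mid\text{both states}]\big\|_2^2\le10B .$$

Put $\psi_{j,\pm}=\mathbb E_0[L_{j,\pm}-1\mid\text{both states}]$. The average of $\mathbb E_0\psi_{j,\pm}^2$ over $(j,\pm)$ is at most $20vB/Q+2v^2\le48(B/Q)^2$.

**All blocks.** Fix $(j,\pm)$. The sequence of states at block ends has likelihood ratio $\prod(1+\psi)$, with one factor per block. Under $\mathbb P_0$ the terms $\psi$ are martingale differences. Moreover,
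$$\Big(1-\prod(1+\psi)\Big)_+\le\Big|\sum\psi\Big|+4\sum\psi^2 .$$
If some $\psi<-1/2$, this holds because the right side exceeds one. Otherwise it follows from $\ln(1+\psi)\ge\psi-\psi^2$.

The total variation distance is therefore at most $\sqrt\Psi+4\Psi$, where $\Psi=\sum\mathbb E_0\psi^2$. On average over $(j,\pm)$,
$$\Psi\le48\Big(\frac BQ\Big)^2\Big(\frac Tn+1\Big)\le48\Big(\frac{T\epsilon^2B}Q+\frac{B^2}{Q^2}\Big)\le\frac1{64}.$$
By concavity, the average distance is at most $1/4$.

**Regret.** The offer in round $t$ is a function of the previous state and the independent variable $\xi_t$. No offer is optimal under both $(j,+)$ and $(j,-)$. The two probabilities of a suboptimal offer thus sum to at least one minus the distance between the two laws of the state. That distance is at most $1/2$ on average over $j$.

On average over instances, each offer is therefore suboptimal with probability at least $1/4$, at a cost of at least $\epsilon/2$. Sum over rounds and average over the variables fixed at the start. ∎

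## EC.9. Proofs of Theorems 2 and 3

In instance $(j,\pm)$, product 1 has utility $\pm\lambda\chi_j(\xi_t)$, where $\lambda=\ln\frac{1+\epsilon}{1-\epsilon}$. For $\epsilon\le1/2$ we have $2\epsilon\le\lambda\le3\epsilon$.

**Theorem 2.** Take $Q=\lceil100(TB)^{1/3}\rceil$ and $\epsilon=1/(3Q)$. Let $\xi$ be uniform on $\{\pm1\}^Q$ and let $\chi_j(\xi)$ be its $j$th coordinate. Product 1 has feature vector $\xi/Q$, padded with zeros. Product 2 has the zero vector.

The utility is linear, with one coefficient of magnitude $\lambda Q\in[2/3,1]$. Since $B\le\sqrt T$, the conditions of Lemma 7 hold. The regret is at least $T/(24Q)$. ∎

**Theorem 3.** In both constructions below, product 2 has only feature $d$ and has utility zero. Feature $d$ is counted as significant. Let
$$Q=\sum_{j\le s-1}\binom kj,\qquad Q'=\sum_{j\le k}\binom{s-1}j .$$
Both are at most $\Gamma$. By Vandermonde's identity, $QQ'\ge\binom{s+k-1}k\ge\Gamma/(k+1)$.

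First, give product 1 a uniform vector in $\{0,1\}^k$. Let the $\chi_j$ be the $Q$ parities of at most $s-1$ coordinates. If $Q\ge100B$, then Lemma 7 with $\epsilon=10^{-2}\sqrt{Q/(BT)}$ gives regret at least $c\sqrt{QT/B}$.

Second, give product 1 the indicator of a uniformly random subset $\omega\subseteq[s-1]$ of size at most $k$. Its purchase probability is $(1+\epsilon\varsigma_\omega)/2$, where the $\varsigma_\omega$ are independent uniform signs and $\epsilon=\frac14\sqrt{Q'/T}$.

Flipping one sign changes the law of the data by Kullback–Leibler divergence at most $\epsilon\lambda T/Q'\le3/16$. By Pinsker's inequality, the total variation distance is at most $1/2$. As in EC.8, each offer is suboptimal with average probability at least $1/4$. So every policy has regret at least $\sqrt{Q'T}/32$ on some instance.

Since $Q'\ge1$, the second bound also gives $c\sqrt{QT/B}$ when $Q<100B$. In all cases, some instance has
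$$B\cdot\mathrm{Regret}(T)^2\ge cT\max\{Q,Q'\}\ge cT\sqrt{\Gamma/(k+1)} .$$
∎

## EC.10. Proof of Theorem 4

We use the following theorem of Chakrabarti et al. (2003). Suppose $m\ge2$ players hold subsets of $[n]$. The sets are either pairwise disjoint, or share one common element and are otherwise disjoint. Any randomized protocol in which the players speak once, in order, and which decides the case with error at most $1/10$, uses $\Omega(n/m)$ bits in total. Allowing shared randomness affects this only through constants and an additive $O(\log(nm))$ (Newman 1991).

The first round alone shows that $\mathrm{Err}\ge(\sigma(1)-1/2)^2>0.05$. Put $m=\lceil2000\,\mathrm{Err}\rceil$ and $n=\lfloor T/2\rfloor$. If $m>T/2$, there is nothing to prove.

Otherwise, the players share the forecaster's seed and independent uniform signs $\varsigma_1,\dots,\varsigma_n$. Each player in turn presents every element $j$ of its set as the $j$th coordinate vector, with a fresh label of mean $\sigma(\varsigma_j)$. It then passes on the forecaster's state and the number $C$ of rounds so far with $|\hat\mu_t-1/2|>0.1$. The stream has length at most $T$.

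An element that appears once receives a fair label, independent of all other labels. In the disjoint case, the stream therefore follows the model with zero coefficients, and $\mathbb EC\le100\,\mathrm{Err}$.

If $j$ is the common element, then given $\varsigma_j$ the stream follows the model with coefficient $\varsigma_j$ on feature $j$. Each of the $m$ appearances of $j$ that is not counted in $C$ has forecast error above $0.1$. So at most $100\,\mathrm{Err}$ of them are uncounted in expectation.

By Markov's inequality, testing whether $C\ge m/2$ decides the case with error at most $1/10$. The protocol uses $O(m(B+\log T))$ bits. Hence $m^2(B+\log T)\ge cT$, and the theorem follows from $m\le2020\,\mathrm{Err}$. ∎
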